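# Uniform Laws of Averages along Subsequences for Absolutely Regular Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sequences of integers $0<t_1<t_2<\cdots$ having the following property: whenever a uniformly bounded permissible class $\mathcal F$ is Glivenko–Cantelli for i.i.d. sampling from $P$,

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(X_{t_i})-Pf\Big|=0$$

almost surely for every stationary absolutely regular process with marginal $P$, however slowly it mixes. The answer is an explicit covering condition on $\{t_n\}$, which is already necessary for the frequency of a single state of a countable Markov chain. The condition holds if $t_n=u_n(1+O(1/\log\log n))$ with $u_n/n$ nondecreasing, and this error term cannot be enlarged. Examples are the squares, the primes and the powers of two. For these three sequences, boundedness may be replaced by an envelope in $L^q(P)$ for some $q>1$.

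## 1 Introduction

A uniform law of averages asserts that sample means converge to expectations simultaneously over a class of functions. Let $\{X_t\}$ be a stationary process with marginal distribution $P$, observed at fixed times $0<t_1<t_2<\cdots$. For a class $\mathcal F$ of measurable functions write $Pf=\int f\,dP$ and

$$\Delta_n(\mathcal F)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(X_{t_i})-Pf\Big|. \tag{1}$$

The class is Glivenko–Cantelli for $P$ if $\Delta_n(\mathcal F)\to0$ almost surely when the process is i.i.d. In that case the choice of times is immaterial.

Nobel and Dembo (1993) showed that, for consecutive times, a permissible Glivenko–Cantelli class with integrable envelope keeps its uniform law under every absolutely regular process with the same marginal. No mixing rate is needed. Their blocking argument gives convergence in mean, and the subadditive ergodic theorem then gives almost sure convergence. For other sampling times the second step is not available.

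In this paper we find all sequences of times for which their theorem remains true for uniformly bounded classes (Theorem 1). We call these sequences *dispersed*. The definition involves only the number of intervals of a given length needed to cover a given fraction of a dyadic block of the sequence. When it fails, the ordinary strong law fails for an indicator function of a countable Markov chain. Theorem 2 admits $L^q$ envelopes under a quantitative form of the condition. In Section 5 we show that every sufficiently regular sequence is dispersed, however fast it grows, and we find how much regularity is required. As far as we know, the characterization is new even for a single function.

For general ergodic processes, strong laws along subsequences depend on arithmetic. Bourgain (1989) and Wierdl (1988) proved them in $L^q$, $q>1$, along polynomials and primes. Along the powers of two they fail for an indicator function in every aperiodic system, including Bernoulli shifts (Akcoglu et al. (1996)). Thus in Theorem 1 absolute regularity, which is the weak Bernoulli property, cannot be relaxed to isomorphism with a Bernoulli shift.

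Berbee (1987) and Rio (1995) obtained strong laws for nonstationary mixing sequences. These apply along any subsequence, but require a rate such as $\sum\beta(k)/k<\infty$. Adams and Nobel (2010) and van Handel (2013) obtained uniform laws under ergodic sampling for V-C classes and universal Glivenko–Cantelli classes. Here the class need only be Glivenko–Cantelli for the one distribution $P$.

Our starting point, Lemma 1, adapts the splitting indices that Marton and Shields (1994) introduced for finite-valued weak Bernoulli processes. They use the ergodic theorem to show that most indices are splitting. That argument says nothing about a prescribed set of times of density zero, and our main task is to replace it. The last step of the proof is the blocking argument of Nobel and Dembo.

## 2 Preliminaries

Let $\{X_t\}_{t\in\mathbb Z}$ be a strictly stationary process with values in a measurable space, realized on the product space with distribution $\mathbb P$. All intervals are intervals of integers, and length means cardinality. Put $\mathcal A(I)=\sigma(X_t:t\in I)$.

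Let $\beta(k)$ be the total variation distance (the supremum over events) between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their laws. The process is *absolutely regular* if $\beta(k)\to0$. Every stationary, irreducible, aperiodic Markov chain with countably many states is absolutely regular (see Bradley (2005)). Repeated use of the definition shows that $w$ observations, at times at least $k$ apart, have a joint law within $w\beta(k)$ of $P^w$ (cf. Nobel and Dembo (1993, Lemma 2)).

Classes are assumed permissible in the sense of Pollard (1984), so that suprema such as (1) are measurable after completion. An envelope is a measurable $F$ with $|f|\le F$ for all $f\in\mathcal F$. If $F\in L^1(P)$ and the process is i.i.d., then $\Delta_n(\mathcal F)$ converges almost surely to a constant (Steele (1978)). We denote this constant by $\eta(\mathcal F)$. The class is Glivenko–Cantelli exactly when $\eta(\mathcal F)=0$.

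For $j\ge1$ let $B_j=\{t_i:2^j\le i<2^{j+1}\}$, and let $\nu_j$ be the uniform distribution on $B_j$. For an integer $L\ge1$ and $\delta\in(0,1]$, let $m_j(L,\delta)$ be the least number of intervals of length $L$ whose union has $\nu_j$-measure at least $\delta$. Put

$$J(L)=\{j\ge1:\ t_{2^{j+1}}-t_{2^{j-1}}\ge L\},\qquad S(\delta,\theta)=\sup_{L\ge1}\sum_{j\in J(L)}\theta^{\,m_j(L,\delta)} .$$

**Definition.** The sequence $\{t_n\}$ is *dispersed* if for every $\delta\in(0,1]$ there is a $\theta\in(0,1)$ with $S(\delta,\theta)<\infty$.

To interpret this, imagine that stretches of length $L$ are atypical, independently, with probability $\theta$. Then $\theta^{m_j(L,\delta)}$ is the cost of the cheapest way to spoil a fraction $\delta$ of $B_j$. The restriction to $J(L)$ avoids counting many blocks that lie in one stretch.

## 3 Splitting an Absolutely Regular Process

In this section the process is absolutely regular. Fix $\varepsilon\in(0,1/8]$ and $p\in(0,1)$, and put $\alpha=1-4\varepsilon$. Choose integers $g\ge1$ and $k_0$ with $2\beta(g)\le\varepsilon p$ and $2^{k_0}\ge4g$.

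We say that $x_1,\dots,x_s$ *separate* the finite intervals $Q_0,\dots,Q_s$ if $\max Q_{i-1}+g\le x_i\le\min Q_i$ for each $i$. For an event $G$, let $G_x$ be the event that $\{X_{t+x}\}_t\in G$.

**Lemma 1** *There is an event $G$ with $\mathbb P(G^c)\le\varepsilon p$ such that, if $x_1,\dots,x_s$ separate $Q_0,\dots,Q_s$ and $A_i\in\mathcal A(Q_i)$, then*

$$\mathbb P\Big(\bigcap_{i=0}^sA_i\cap\bigcap_{i=1}^sG_{x_i}\Big)\le2^s\prod_{i=0}^s\mathbb P(A_i).$$

**Proof of Lemma 1:** Let $\mu$ be the joint law of $(X_t)_{t\le-g}$ and $(X_t)_{t\ge0}$, and let $\mu'$ be the product of their laws. Put $\psi=d(\mu\wedge\mu')/d\mu$. Then $0\le\psi\le1$ and $E\psi=1-\beta(g)$. For $u\ge0$ let $Z_u$ be the conditional expectation of $\psi$ given the coordinates in $(-\infty,-g]\cup[0,u]$, and put $G=\{\inf_uZ_u\ge1/2\}$. Doob's inequality for $1-Z_u$ gives $\mathbb P(G^c)\le2\beta(g)$.

If $C\in\mathcal A((-\infty,-g])$ and $A\in\mathcal A([0,u])$, then

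$$\mathbb P(C\cap A\cap\{Z_u\ge1/2\})\le2E[\psi;\,C\cap A]\le2\,\mathbb P(C)\mathbb P(A). \tag{2}$$

Put $u_i=\max Q_i-x_i$, $C_0=A_0$ and $C_i=C_{i-1}\cap A_i\cap\{Z_{u_i}\ge1/2\}_{x_i}$. The event $C_i$ depends only on coordinates up to $\max Q_i$. By (2) and stationarity, $\mathbb P(C_i)\le2\mathbb P(C_{i-1})\mathbb P(A_i)$. The event in the lemma is contained in $C_s$. □

The event $G$ depends on the whole path, and we need a local substitute. Let $\omega_0,\omega_1,\dots$ be independent fair bits, independent of the process. The *grid intervals of level $k$* are the intervals of length $2^k$ whose left endpoint is congruent to $\sum_{i<k}\omega_i2^i$ modulo $2^k$. These partitions are nested, and their joint law is translation invariant. Let $I_k(x)$ be the level $k$ interval containing $x$. We write $\mathbb P$ when the grid is held fixed, and $\bar{\mathbb P},\bar E$ when it is averaged as well.

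Using translation covariant versions of the conditional probabilities, and with $\min\emptyset=\infty$, define

$$\rho_x=\min\{k\ge0:\ \mathbb P(G_x^c\mid\mathcal A(I_k(x)))>\varepsilon\}.$$

By Doob's inequality, $\mathbb P(\rho_x<\infty)\le p$ for every grid.

**Lemma 2** *Fix the grid. Let $Q_0,\dots,Q_s$ lie in one grid interval $I$ of level $K$, and let $x_1,\dots,x_s$ separate them. Let $A_i\in\mathcal A(Q_i)$, with $\mathbb P(A_i)\le\pi\le1$ for all $i\ne i_0$. Then*

$$\mathbb P\Big(\bigcap_{i=0}^sA_i\cap\bigcap_{i=1}^s\{\rho_{x_i}>K\}\Big)\le2(4\pi^\alpha)^s\,\mathbb P(A_{i_0}).$$

**Proof of Lemma 2:** The event $A$ on the left belongs to $\mathcal A(I)$. On $A$, each $G_{x_i}$ fails with conditional probability at most $\varepsilon$.

Call $M\subseteq\{1,\dots,s\}$ *large* if $|M|\ge\alpha s$ and $M$ contains $\{i_0,i_0+1\}\cap\{1,\dots,s\}$. By Markov's inequality, on $A$ the set $\{i:G_{x_i}\text{ occurs}\}$ is large with conditional probability at least $1-\frac14-2\varepsilon\ge\frac12$. Hence

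$$\mathbb P(A)\le2\sum_{M\text{ large}}\mathbb P\Big(\bigcap_{i=0}^sA_i\cap\bigcap_{i\in M}G_{x_i}\Big).$$

The points $x_i$, $i\in M$, divide the intervals into $|M|+1$ groups, one of which consists of $Q_{i_0}$ alone. Lemma 1, applied to these groups, bounds each summand by $2^s\pi^{\alpha s}\mathbb P(A_{i_0})$. There are at most $2^s$ summands. □

A *marking of size $\pi$*, where $0<\pi\le1$, is a family $\lambda_y\in\{0,1,\dots,\infty\}$, $y\in\mathbb Z$, which is a translation covariant function of the process and the grid, and which satisfies

$$\{\lambda_y\le k\}\in\mathcal A(I_k(y)),\qquad\mathbb P(\lambda_y<\infty)\le\pi$$

for every grid. For example, $\rho$ is a marking of size $p$.

To each marked point we attach a short list of levels at which we shall try to split it from its surroundings. Let $D_k(y,r)$ be the proportion of $x\in I_k(y)$ with $\rho_x\le r$. Call $I_k(y)$ *light* if $D_k(y,k)\le1/32$. Call the level $k$ *calm for $y$* if $I_k(y)$ is light and is one of the two middle quarters of $I_{k+2}(y)$.

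Let $k_1(y)$ be the least calm level $k\ge\max(k_0,\lambda_y)$. Given $k_n(y)$, let $k_{n+1}(y)$ be the least calm level $k\ge k_n(y)+2$ such that

$$D_l(y,k)>1/16\quad\text{for some }l\text{ with }k_n(y)+2\le l\le k. \tag{3}$$

A level that does not exist is set equal to $\infty$. Let $E_k(y)$ be the event that $k=k_n(y)$ for some $n\ge1$. For a fixed grid, $E_k(y)\in\mathcal A(I_k(y))$. The number $e_k=\bar{\mathbb P}(E_k(y))$ does not depend on $y$.

The next bound is a variant of the upcrossing inequality of Dubins (1962).

**Lemma 3** *For a marking of size $\pi$, $\ \sum_ke_k\le\pi(3+\log_2(1/\pi))$.*

**Proof of Lemma 3:** Fix a realization. We claim that in any grid interval $I$, of level $K$ say, the proportion of points $y$ with $k_{n+1}(y)\le K$ is at most $2^{-n}$. This is trivial for $n=0$.

Let $n\ge1$, and consider the maximal light grid intervals $I'\subseteq I$. In each $I'$, of level $r$ say, take the maximal grid intervals $I''\subseteq I'$ in which $\{x:\rho_x\le r\}$ has density greater than $1/16$. Since $I'$ is light, they fill at most half of $I'$.

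Suppose that $k_{n+1}(y)\le K$. Then $I_{k_{n+1}(y)}(y)$ lies in some $I'$, of level $r\ge k_{n+1}(y)$. Since $D_l(y,\cdot)$ is nondecreasing, (3) shows that $y$ lies in some $I''$ of level at least $k_n(y)$. The induction hypothesis, applied to each $I''$, proves the claim.

Averaging over $y$ in a long interval and using stationarity gives $\bar{\mathbb P}(k_{n+1}(0)\le K)\le2^{-n}$ for every $K$. This probability is also at most $\pi$. Hence $\sum_ke_k\le\sum_{n\ge0}\min(\pi,2^{-n})$, and the bound follows. □

We now bring in the sampling times. Let $H_j=[t_{2^j},t_{2^{j+1}})$, let $d_j\ge2^j$ be its length, and define $K_j$ by $2d_j\le2^{K_j}<4d_j$. Let $\Omega_j$ be the event that $H_j$ lies in one grid interval of level $K_j$ and that $K_j$ is calm for the points of $H_j$.

The next lemma allows us to work on $\Omega_j$. Its proof is the cone argument for moving averages of Bellow, Jones and Rosenblatt (1990).

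**Lemma 4** *If $\{t_n\}$ is dispersed, there is a constant $C$, depending only on $\{t_n\}$, such that for any events $\Lambda_j$ determined by the process,*

$$\mathbb P(\Lambda_j\text{ i.o.})\le4\,\bar{\mathbb P}(\Lambda_j\cap\Omega_j\text{ i.o.})+Cp .$$

**Proof of Lemma 4:** Choose $\theta$ with $S=S(1,\theta)<\infty$. If $2^r\le d_j<2^{r+1}$, then $j\in J(2^r)$ and $m_j(2^r,1)\le2$. There are therefore at most $S/\theta^2$ such $j$, and the intervals $H_j$ with $d_j\le L$ have total length at most $4LS/\theta^2$.

If $d_j\le L<d_{j-1}$, then $j\in J(L)$ and $m_j(L,1)=1$. So the union of the $H_j$ with $d_j\le L$ has at most $1+S/\theta$ components. It can thus be covered by $C_0$ intervals of length $L$, where $C_0$ does not depend on $L$.

Put $H_j^*=[t_{2^j}-4d_j,\ t_{2^j}+4d_j)$. Given a finite set $U_0\subset\mathbb Z$, call an interval dense if $U_0$ has density greater than $1/128$ in it. The union of the dense intervals has a subcover of multiplicity at most two, so it has at most $256|U_0|$ points. If $x+H_j^*$ is dense, then $x+H_j$ lies in a component $Q$ of this union. By the covering just obtained, at most $2C_0|Q|$ values of $x$ satisfy $x+H_j\subseteq Q$ for some $j$. Hence at most $512C_0|U_0|$ values of $x$ make some $x+H_j^*$ dense.

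Apply this to the stationary set $U=\{x:\rho_x<\infty\}$, intersected with a long interval, and to finitely many $j$ at a time. Taking expectations and passing to the limit gives

$$\bar{\mathbb P}\big(|U\cap H_j^*|>|H_j^*|/128\ \text{ for some }j\big)\le512\,C_0\,p. \tag{4}$$

Outside this event every $I_{K_j}(t_{2^j})$ is light, because it lies in $H_j^*$ and has at least a quarter of its length.

The remaining requirements of $\Omega_j$ concern only the grid. They hold with probability at least $1/4$, since the position of $t_{2^j}$ in its level $K_j+2$ interval is uniform. Condition on a path lying in infinitely many $\Lambda_j$. By Fatou's lemma, the grid requirements hold for infinitely many of those $j$ with probability at least $1/4$. Together with (4), this proves the lemma. □

The following is the main estimate. It is summable over the blocks although no mixing rate has been assumed.

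**Lemma 5** *Let $\delta\in(0,1]$ and $\theta\in(0,1)$, and let $\lambda$ be a marking of size $\pi$, where $16\pi^\alpha\le\delta\theta^8$. Then*

$$\sum_{j\ge k_0}\bar E\Big[\big(\nu_j\{y:\lambda_y\le K_j\}-4\delta\big)_+;\ \Omega_j\Big]\le2\theta^{-12}\,S(\delta,\theta)\,\pi\big(3+\log_2(1/\pi)\big).$$

**Proof of Lemma 5:** Fix $j\ge k_0$ and a grid meeting the grid requirements of $\Omega_j$. Write $K=K_j$ and $\nu=\nu_j$.

On $\Omega_j$ the level $K$ is calm for every $y\in B_j$. So if $\lambda_y\le K$, then $k_1(y)\le K$. Let $\tau(y)$ be the last of the levels $k_n(y)$ not exceeding $K$. Since $K$ does not qualify as the next level,

$$D_l(y,K)\le1/16\qquad\text{for }\tau(y)+2\le l\le K. \tag{5}$$

Put $\tau(y)=\infty$ if $\lambda_y>K$, and let $V_k=\{y\in B_j:\tau(y)\le k\}$. These sets increase from $V_{k_0-1}=\emptyset$ to $V_K=\{y\in B_j:\lambda_y\le K\}$. Hence

$$(\nu(V_K)-4\delta)_+\le\sum_{k=k_0}^K\sum_y\nu(y)\,\mathbf 1\{\tau(y)=k,\ \nu(V_k)>4\delta\}. \tag{6}$$

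Fix $k$ and $y\in B_j$. Let $m$ be the least number of level $k$ intervals whose union has $\nu$-measure at least $\delta$. We show that

$$\mathbb P\big(\Omega_j,\ \tau(y)=k,\ \nu(V_k)>4\delta\big)\le2\theta^{-12}\theta^{4m}\,\mathbb P(E_k(y)). \tag{7}$$

For $m\le3$ this is immediate, as $\tau(y)=k$ implies $E_k(y)$. Assume that $m\ge4$, which forces $k\le K-2$, and put $s=\lceil m/2\rceil$.

The *type* of a level $k$ interval is left or right, according to the half of its parent that it forms. Call $(y_1,\dots,y_s)\in B_j^s$ *admissible* if the intervals $I_k(y_i)$ are distinct, have the same type, and are neither equal nor adjacent to $I_k(y)$.

Suppose that $\nu(V_k)>4\delta$. Discard the $m-1$ level $k$ intervals of largest measure, and also $I_k(y)$ and its two neighbors. This removes measure less than $2\delta$, and each remaining interval has measure at most $\delta/(m-1)$. For one of the two types, the remaining part of $V_k$ has measure greater than $\delta$. Choose points from this part successively, avoiding intervals already used. Since $s-1\le(m-1)/2$, at least $\delta/2$ of the measure is available at each step. Therefore

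$$\nu^s\{\text{admissible tuples in }V_k^s\}\ge(\delta/2)^s. \tag{8}$$

Now fix an admissible tuple. List $I_k(y),I_k(y_1),\dots,I_k(y_s)$ from left to right as $Q_0,\dots,Q_s$; no two are adjacent. If the tuple has left type, let $W_i$ be the right neighbor of $Q_{i-1}$. Otherwise let $W_i$ be the left neighbor of $Q_i$. In both cases $W_i$ is a level $k$ interval between $Q_{i-1}$ and $Q_i$. Let $W_i'$ be $W_i$ without its first $g$ points. Any points $x_i\in W_i'$ separate $Q_0,\dots,Q_s$.

Consider the event that $\Omega_j$ occurs, $\tau(y)=k$, and all $y_i\in V_k$. On this event each $W_i$ lies in $I_{k+2}(z)$ for some $z\in\{y,y_1,\dots,y_s\}$. Indeed, $W_i$ is either the sibling of some $I_k(y_l)$ or a neighbor of $I_k(y)$, and $I_k(y)$ is a middle quarter. By (5), at most a quarter of the points $x\in W_i$ have $\rho_x\le K$. Since $g\le2^k/4$, at least $2^{k-1}$ points of $W_i'$ have $\rho_x>K$. The indicator of the event is thus at most

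$$2^{-(k-1)s}\sum_{x_1\in W_1',\dots,x_s\in W_s'}\mathbf 1\big\{E_k(y),\ \ \lambda_{y_i}\le k\text{ and }\rho_{x_i}>K\text{ for all }i\big\}.$$

By Lemma 2, its probability is at most $2^s\cdot2(4\pi^\alpha)^s\,\mathbb P(E_k(y))$. Integrating over admissible tuples and using (8), we bound the left side of (7) by

$$2(16\pi^\alpha/\delta)^s\,\mathbb P(E_k(y))\le2\theta^{8s}\,\mathbb P(E_k(y))\le2\theta^{4m}\,\mathbb P(E_k(y)).$$

This proves (7).

For every grid, $4m\ge m_j(2^{k-2},\delta)$. Also, $k\le K_j$ implies $2^{k-2}<d_j$, and hence $j\in J(2^{k-2})$. Insert (7) in (6), average over the grid and sum over $j$. The result is at most

$$2\theta^{-12}\sum_{k\ge k_0}e_k\sum_{j\in J(2^{k-2})}\theta^{\,m_j(2^{k-2},\delta)}\le2\theta^{-12}S(\delta,\theta)\sum_ke_k .$$

Lemma 3 completes the proof. □

## 4 Uniform Laws of Averages along Subsequences

**Theorem 1** *For a strictly increasing sequence $\{t_n\}$ of positive integers, the following are equivalent.*

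*(i) The sequence is dispersed.*

*(ii) For every stationary absolutely regular process and every uniformly bounded permissible class $\mathcal F$,*

$$\limsup_{n\to\infty}\Delta_n(\mathcal F)\le\eta(\mathcal F)\quad\text{almost surely}. \tag{9}$$

*(iii) For every stationary absolutely regular process, and every uniformly bounded permissible class that is Glivenko–Cantelli for its marginal, $\Delta_n(\mathcal F)\to0$ almost surely.*

*(iv) For every stationary, irreducible, aperiodic Markov chain with countably many states, the frequency of each state along $\{t_n\}$ converges almost surely to its stationary probability.*

In other words, a sampling design that is valid for counting visits of Markov chains is valid for every bounded Glivenko–Cantelli class and every absolutely regular process, and its validity can be read from the times alone.

**Proof:** Clearly (ii) implies (iii), and (iii) implies (iv).

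*(i) implies (ii).* We may assume that the functions take values in $[0,1]$. Write $\eta=\eta(\mathcal F)$. Fix $\delta\in(0,1)$, and choose $\theta$ with $S(\delta,\theta)<\infty$. Apply Section 3 with $\varepsilon=1/8$, so that $\alpha=1/2$, and with any $p$ so small that

$$16\sqrt p\le\delta\theta^8\qquad\text{and}\qquad(4\sqrt p)^\delta\le1/4 .$$

For $h=vw$, where $v$ and $w$ are powers of two, put

$$Y_i=\sup_{f\in\mathcal F}\Big|\frac1h\sum_{l=0}^{h-1}f(X_{t_{i+l}})-Pf\Big| .$$

Sort the indices $l$ by their residue modulo $v$. Each residue class contains $w$ observations, at times at least $v$ apart. By the triangle inequality and convexity,

$$E(Y_i-\eta)_+\le E_0(\Delta_w(\mathcal F)-\eta)_++w\beta(v),$$

where $E_0$ refers to the i.i.d. process. Choose $w$, and then $v\ge g$, so that the right side is at most $\delta p$. The events $A_i=\{Y_i>\eta+\delta\}$ then satisfy $\mathbb P(A_i)\le p$ for all $i$. Averaging $h$ shifted copies of the sum in (1) gives

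$$n\Delta_n(\mathcal F)\le h+\sum_{i\le n}Y_i\le h+n(\eta+\delta)+\sum_{i\le n}\mathbf 1_{A_i}. \tag{10}$$

On $\Omega_j$ we count the indices $i\in[2^j,2^{j+1})$ for which $A_i$ occurs. Apply Lemma 5 with $\lambda=\rho$ and $\pi=p$. It shows that almost surely, for all large $j$ such that $\Omega_j$ occurs, at most $5\delta2^j$ indices of the block have $\rho_{t_i}\le K_j$.

Next let $N_j$ be the number of $i\in[2^j,2^{j+1}-h)$ such that $A_i$ occurs and $\rho_{t_i}>K_j$. Take $j$ large and put $b=2^j/(2h)$. If $N_j>\delta2^j$, then some residue class modulo $2h$ contains $s+1$ such indices $i_0<\dots<i_s$, where $s=\lfloor\delta b\rfloor$. Since $h\ge g$, the points $t_{i_1},\dots,t_{i_s}$ separate the intervals $[t_{i_l},t_{i_l+h-1}]$, $0\le l\le s$. These intervals lie in $H_j$, so Lemma 2 gives

$$\bar{\mathbb P}(\Omega_j,\ N_j>\delta2^j)\le2h\cdot2^b\cdot2(4\sqrt p)^s\le hp^{-1/2}\,2^{-b}.$$

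This is summable in $j$.

Let $\Lambda_j$ be the event that $A_i$ occurs for more than $7\delta2^j$ indices $i\in[2^j,2^{j+1})$. We have shown that $\bar{\mathbb P}(\Lambda_j\cap\Omega_j\text{ i.o.})=0$. By Lemma 4 and (10),

$$\mathbb P\big(\limsup_n\Delta_n(\mathcal F)>\eta+15\delta\big)\le\mathbb P(\Lambda_j\text{ i.o.})\le Cp .$$

Letting $p\to0$, and then $\delta\to0$, gives (9).

*(iv) implies (i).* We first describe a family of chains. Take numbers $p_l\in(0,1]$ with $\sum_lp_l<\infty$, and integers $L_l\ge1$. Let $\xi_{l,x}$, $x\in\mathbb Z$, be independent Bernoulli variables with mean $p_l/(2L_l)$. When $\xi_{l,x}=1$, we say that $[x,x+2L_l)$ is *covered at stage $l$*. Put

$$R_{l,t}=\max\big(\{0\}\cup\{x+2L_l-t:\ x\le t,\ \xi_{l,x}=1\}\big).$$

Then $R_{l,t}>0$ exactly when $t$ is covered at stage $l$, which has probability at most $p_l$. Moreover $R_{l,t}=\max(R_{l,t-1}-1,\,2L_l\xi_{l,t})$. So $R_t=(R_{l,t})_l$ is a stationary Markov chain on the countable set of finitely supported vectors of nonnegative integers. The zero vector can be reached from every state and has a loop. On the support of its marginal, the chain is therefore irreducible and aperiodic.

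An interval $[a,a+L_l)$ is covered if $\xi_{l,x}=1$ for some $x\in(a-L_l,a]$. This event has probability at least $1-e^{-p_l/2}\ge p_l/4$.

Now suppose that (i) fails. Then for some $\delta$ we have $S(\delta,\theta)=\infty$ for all $\theta\in(0,1)$. For $l\ge1$ take $p_l=\delta2^{-l-2}$ and $\theta_l=p_l/4$, and choose $L_l$ with

$$\sum_{j\in J(L_l),\ j>l}\theta_l^{\,m_j(L_l,\delta)}\ge5l .$$

For each $j$ fix a minimal family of intervals of length $L_l$ whose union has $\nu_j$-measure at least $\delta$. Let $C_{l,j}$ be the event that all of them are covered in the way just described. Increasing events of independent variables are positively correlated (Harris (1960)), so $\mathbb P(C_{l,j})\ge\theta_l^{m_j(L_l,\delta)}$.

The event $C_{l,j}$ depends only on the $\xi_{l,x}$ with $t_{2^j}-2L_l<x<t_{2^{j+1}}$. If $j_0<j_1<\dots<j_5$ belong to $J(L_l)$, then the defining inequalities for $j_2$ and $j_4$ give $t_{2^{j_5}}-t_{2^{j_0+1}}\ge2L_l$. Hence the events obtained by taking every fifth element of $J(L_l)$ are independent. In one of these five families, the probabilities with $j>l$ sum to at least $l$. Some $C_{l,j}$ with $j>l$ therefore occurs with probability at least $1-e^{-l}$.

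By the Borel–Cantelli lemma, almost surely infinitely many blocks $B_j$ have at least a fraction $\delta$ of their points covered. Consequently

$$\limsup_n\frac1n\sum_{i\le n}\mathbf 1\{R_{t_i}\ne0\}\ge\frac\delta2>\frac\delta4\ge\mathbb P(R_0\ne0),$$

and (iv) fails at the zero state. □

A bound on the growth of $S$ as $\delta\to0$ allows unbounded classes.

**Theorem 2** *Suppose that, for some $\theta\in(0,1)$, $\kappa>0$ and $C_1<\infty$, we have $S(\delta,\theta)\le C_1\delta^{-\kappa}$ for all $\delta\in(0,1]$. Then (9) holds for every stationary absolutely regular process and every permissible class with an envelope $F\in L^q(P)$, where $q>1+\kappa$.*

**Proof:** The class $\mathcal F_r=\{f\mathbf 1\{F\le2^r\}:f\in\mathcal F\}$ is uniformly bounded, and $\eta(\mathcal F_r)\le\eta(\mathcal F)+2P(F\mathbf 1\{F>2^r\})$. In view of Theorem 1, it suffices to show that

$$\lim_{r\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i\le n}F(X_{t_i})\mathbf 1\{F(X_{t_i})>2^r\}=0\quad\text{almost surely}. \tag{11}$$

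Choose $b>1$ with $q>\max(b,1+\kappa b)$, and then $\varepsilon$ so small that $\alpha q>b$. Let $p\in(0,1)$ be arbitrary.

For each $l$, put $\lambda_y=0$ if $F(X_y)>2^l$, and $\lambda_y=\infty$ otherwise. For large $l$ this is a marking of size $\pi_l=(1+PF^q)2^{-lq}$. With $\delta_l=2^{-lb}$, the hypothesis of Lemma 5 holds for all $l\ge l_0$, where $l_0$ does not depend on $p$.

For $r\ge l_0$,

$$\sum_y\nu_j(y)F(X_y)\mathbf 1\{F(X_y)>2^r\}\le c_r+\sum_{l\ge r}2^{l+1}\big(\nu_j\{y:F(X_y)>2^l\}-4\delta_l\big)_+, \tag{12}$$

where $c_r=8\sum_{l\ge r}2^{l(1-b)}\to0$. By Lemma 5, the expectations on $\Omega_j$ of the last series, summed over $j\ge k_0$, are at most a constant times

$$\sum_l l\,2^{l(1+\kappa b-q)}<\infty .$$

Let $\Lambda_j$ be the event that the left side of (12) exceeds $2c_r$. Then $\bar{\mathbb P}(\Lambda_j\cap\Omega_j\text{ i.o.})=0$, and Lemma 4 gives $\mathbb P(\Lambda_j\text{ i.o.})\le Cp$. As $p$ is arbitrary, this probability is zero. The upper limit in (11) is therefore at most $4c_r$ almost surely. □

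If $t_n=O(n)$, then $j\in J(L)$ implies $L=O(2^j)$, while always $m_j(L,\delta)\ge\delta2^j/L$. Such a sequence is therefore dispersed. For it, (11) follows from the ergodic theorem whenever $F\in L^1(P)$, and we recover the theorem of Nobel and Dembo.

## 5 Regular Sampling Times

**Corollary 1** *Let $u_n>0$, with $u_n/n$ eventually nondecreasing, and let $\{t_n\}$ be a strictly increasing sequence of positive integers. Let the process be stationary and absolutely regular, and let $\mathcal F$ be permissible.*

*(a) If $t_n=u_n(1+O(1/\log\log n))$, then $\{t_n\}$ is dispersed, and (9) holds when $\mathcal F$ is uniformly bounded.*

*(b) If $t_n=u_n(1+O((\log n)^{-a}))$ with $a>0$, then (9) holds when $\mathcal F$ has an envelope in $L^q(P)$ for some $q>1+1/a$.*

**Proof:** Let $\sigma_j=c/\log j$ in case (a) and $\sigma_j=cj^{-a}$ in case (b). For a suitable $c$ and all $j\ge j_0$, we have $|t_n/u_n-1|\le\sigma_j$ on $2^j\le n\le2^{j+1}$. We may also assume that $2^{-j}\le\sigma_j\le1/2$ for these $j$, and that $u_n/n$ is nondecreasing for $n\ge2^{j_0}$.

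If $t_n<t_{n'}$ lie in $B_j$ and in one interval of length $L$, then

$$L>t_{n'}-t_n\ge u_n\Big(\frac{n'-n}{2n}-2\sigma_j\Big).$$

Such an interval thus has $\nu_j$-measure at most $2^{-j}+8\sigma_j+4L/u_{2^j}$, and so

$$m_j(L,\delta)\ge\frac\delta{13}\min\Big(\frac1{\sigma_j},\ \frac{u_{2^j}}L\Big).$$

The numbers $u_{2^j}$ at least double at each step. If $j\ge j_0$ lies in $J(L)$, then $u_{2^{j+1}}\ge L/2$, and hence $u_{2^{j+2}}\ge L$. It follows that

$$S(\delta,\theta)\le j_0+2+\sum_{j\ge j_0}\theta^{\delta/(13\sigma_j)}+\sum_{r\ge0}\theta^{\delta2^r/13}.$$

In case (a) this is finite when $\theta$ is small enough. In case (b) it is $O(\delta^{-1/a})$ for $\theta=1/2$. Apply Theorems 1 and 2. □

Part (b) holds for every $a$, and hence for every $q>1$, in each of the following cases.

- The gaps $t_{n+1}-t_n$ are nondecreasing. Take $u_n=n(t_n-t_1)/(n-1)$ for $n\ge2$. This covers $n^2$, $2^n$ and $n!$.
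- $t_n=n^c+O(n^{c'})$ with $c\ge1$ and $c'<c$. The perturbation may have any arithmetic structure.
- $t_n$ is the $n$th prime. Take $u_n=\mathrm{li}^{-1}(n)$ and use the prime number theorem with its classical error term.

Neither the error term in (a) nor the critical exponent in (b) can be improved.

**Proposition 1** *(a) If $w_n\to\infty$, there is a strictly increasing sequence $t_n=n^2(1+O(w_n/\log\log n))$ that is not dispersed.*

*(b) For each $a>0$ there are a strictly increasing sequence $t_n=n^2(1+O((\log n)^{-a}))$, a stationary absolutely regular Markov chain, and a function $F\ge0$ that lies in $L^q(P)$ for all $1\le q<1+1/a$, such that $\limsup_nn^{-1}\sum_{i\le n}F(X_{t_i})=\infty$ almost surely.*

**Proof:** Let $r_j\le2^j$ be powers of two. Divide $[2^j,2^{j+1})$ into $r_j$ runs of equal length. On a run beginning at $n_0$ put $t_n=n_0^2+(n-n_0)$, and put $t_1=1$. The sequence is strictly increasing, and $t_n=n^2(1+O(1/r_j))$ on the $j$th block.

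(a) We may assume that $w_n\ge1$. Let $r_j$ be the least power of two that is at least $\max(1,\ \log j/\inf_{n\ge2^j}w_n)$. Then $r_j=o(\log j)$. If $L=2^M$ and $M/2\le j\le M$, then $j\in J(L)$ and $m_j(L,1)\le r_j$. Hence $S(1,\theta)\ge(M/2)\,\theta^{o(\log M)}$, which tends to infinity with $M$ for every $\theta$.

(b) Let $r_j$ be the least power of two that is at least $\min(j^a,2^j)$. Use the chain $R_t$ from the proof of Theorem 1, with $l$ ranging over all sufficiently large integers, and with

$$M_l=2^l,\qquad L_l=2^{M_l},\qquad p_l=l^2M_l^{-1-a}.$$

Put $F(R_t)=\sum_l lM_l^a\,\mathbf 1\{R_{l,t}>0\}$. Then $\|F\|_q\le\sum_llM_l^ap_l^{1/q}$, which is finite for $1\le q<1+1/a$.

The blocks with $2M_l/3\le j\le M_l$ contain at least $cM_l^{1+a}$ runs, for some $c>0$. The times of each run form an interval of length at most $L_l$. For large $l$, their starting times are more than $L_l$ apart. The covering events described in the proof of Theorem 1 are therefore independent, and each has probability at least $p_l/4$. So some run is covered at stage $l$ with probability at least $1-e^{-cl^2/4}$.

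When a run in block $j$ is covered, the average of $F$ up to $n=2^{j+1}$ is at least $lM_l^a/(2r_j)\ge l/4$. The Borel–Cantelli lemma completes the proof. □

We have not settled the endpoint $q=1+1/a$, nor whether an integrable envelope suffices along the squares or the primes.

## References

Adams, T.M. and Nobel, A.B. (1990–2010 series; 2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 1345–1367.

Akcoglu, M., Bellow, A., Jones, R.L., Losert, V., Reinhold-Larsson, K. and Wierdl, M. (1996). The strong sweeping out property for lacunary sequences, Riemann sums, convolution powers, and related matters. *Ergodic Theory Dynam. Systems* 16, 207–253.

Bellow, A., Jones, R. and Rosenblatt, J. (1990). Convergence for moving averages. *Ergodic Theory Dynam. Systems* 10, 43–62.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

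Bourgain, J. (1989). Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS* 69, 5–45.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2, 107–144.

Dubins, L.E. (1962). Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* 6, 226–241.

Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Marton, K. and Shields, P.C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* 22, 960–977.

Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statist. Probab. Lett.* 17, 169–172.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23, 918–937.

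Steele, J.M. (1978). Empirical discrepancies and subadditive processes. *Ann. Probab.* 6, 118–127.

van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* 155, 911–934.

Wierdl, M. (1988). Pointwise ergodic theorem along the prime numbers. *Israel J. Math.* 64, 315–336.
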